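# A Short Proof of the Modified Shulman and Feder Bound for Binary Linear Block Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified Shulman and Feder bound of Twitto, Sason and Shamai is an upper bound on the maximum-likelihood (ML) decoding error probability of a binary linear block code over a memoryless, binary-input and output-symmetric channel. A direct proof of this bound is given in its full generality. It consists of a single-letter identity, one application of Hölder's inequality and the definition of ML decoding, and it uses neither the Gallager bound nor the Duman and Salehi bound. The same argument yields the three bounds of these authors on the bit error probability. It also shows that, when ties are broken uniformly at random, the Shulman and Feder term of the bound can be multiplied by $2^{-\rho}$, where $\rho\in[0,1]$ is Gallager's parameter.

## 1 Introduction

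For a structured code, the distance spectrum is often all that is known, and one would like to infer from it how the code performs under ML decoding. The union bound does so, but for long codes it becomes useless above the cutoff rate. Gallager's random coding bound [7] remains useful up to capacity, but it concerns an average over codes. The Shulman and Feder bound (SFB) [14] connects the two. A given linear code obeys the random coding bound, with a rate penalty determined by the largest ratio between its spectrum and the binomial spectrum.

A few atypical weights can make this ratio large. Miller and Burshtein [8] therefore split the code by weight and applied the SFB to only one of the two parts. Twitto, Sason and Shamai [15, Theorem 1] showed that the bound for this part can be multiplied by a power of a binomial probability. Their result is called the modified Shulman and Feder bound (MSFB), and it is the subject of this paper.

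The first proof of the SFB randomizes the given code [14]. Shamai and Sason [12] found a simpler one, which specializes the second version of the Duman and Salehi (DS2) bound [5, 6]. The proof of the MSFB in [15] refines that derivation, and it is the simplest earlier proof known to us. Related bounds for parallel channels [10] and bounds in terms of the Rényi divergence [9] are derived in the same framework, which is surveyed in [11].

The proof given here starts from the statement of the MSFB. That statement contains two sums over the output alphabet, $A(\rho)$ and $B(\rho)$, and we regard their summands as a joint distribution of a bit and a channel output. Up to a constant, the channel law is a weighted geometric mean of one row of this distribution and its output marginal. Hölder's inequality then gives, for the whole code,

$$P_{\rm e}\le 2^{N(\rho-E_0(\rho))}\,\Pr(\mathbf X\text{ is a non-zero codeword})^{\rho},\qquad 0\le\rho\le1,$$

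where $E_0$ is Gallager's function and $\mathbf X$ consists of $N$ independent bits of mean $A(\rho)/(A(\rho)+B(\rho))$. The same inequality holds for the subcode selected by weight, and the MSFB follows by bounding the number of its words of each weight.

The ingredients have precedents. Tilting with the exponent $\frac1{1+\rho}$ is classical [7, 13], and the output marginal of our distribution is the normalized tilting measure of [12, 15]. The Hölder step is an instance of the change-of-measure inequality of Atar, Chowdhary and Dupuis [2], which Atar and Merhav [3] applied to channel coding. Our contribution is the arrangement of these ingredients into a proof which needs no general bounding framework.

Section 2 fixes the notation and recalls the earlier derivation. Section 3 proves the bounds on the block and bit error probabilities. Section 4 draws two refinements from the proof, and Section 5 concludes the paper.

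## 2 Preliminaries

### 2.1 The Channel and the Code

The channel is memoryless, binary-input and output-symmetric (MBIOS). Thus $p(y|1)=p(-y|0)$ and $p_N(\mathbf y|\mathbf x)=\prod_{i=1}^N p(y_i|x_i)$. For a non-discrete output, sums over $y$ are read as integrals. Outputs with $p(y|0)=p(y|1)=0$ are discarded, and $0^0=1$.

For a fixed $\rho\in[0,1]$, we write

$$a_x\triangleq p(y|x)^{\frac1{1+\rho}},\qquad m\triangleq\frac{a_0+a_1}{2},$$

suppressing the argument $y$. In this notation, Gallager's function and the two sums of [15, Eqs. (26), (27)] are

$$E_0(\rho)\triangleq-\log_2\sum_y m^{1+\rho},\qquad A(\rho)\triangleq\sum_y a_0a_1m^{\rho-1},\qquad B(\rho)\triangleq\sum_y a_0^2\,m^{\rho-1}.\tag{1}$$

They are finite, since $a_x\le 2m$ and $0<m^{1+\rho}\le p(y|0)+p(y|1)$.

Let $\mathcal C$ be a binary linear block code of length $N$, dimension $K$ and rate $R=K/N$, with $A_l$ codewords of Hamming weight $l$. For an arbitrary set $\mathcal U\subseteq\{1,\dots,N\}$, let $\mathcal S$ be the set of codewords whose weight is in $\mathcal U$, and define

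$$\mathcal C'\triangleq\mathcal S\cup\{\mathbf 0\},\qquad \mathcal C''\triangleq\mathcal C\setminus\mathcal S,\qquad \alpha(\mathcal C')\triangleq\max_{l\in\mathcal U}\frac{A_l}{2^{-N(1-R)}\binom Nl}.\tag{2}$$

An empty maximum is zero. The two subcodes need not be linear.

The block error probability of $\mathcal C$ under ML decoding is denoted by $P_{\rm e}$. The error probabilities of the ML decoders of the subcodes, given that $\mathbf 0$ is sent, are denoted by $P_{{\rm e}|0}(\mathcal C')$ and $P_{{\rm e}|0}(\mathcal C'')$. Ties are broken by an independent, uniformly random ordering of $\mathcal C$, which the subcodes inherit. Theorem 1 and its proof also apply if every tie with the transmitted word is counted as an error.

### 2.2 The Derivation from the DS2 Bound

This subsection serves only for comparison, and none of our proofs depends on it.

The derivation in [15] begins with Gallager's 1965 bound, which has a second parameter $\lambda\ge0$. An arbitrary probability measure on the outputs is inserted, and Jensen's inequality gives the DS2 bound. This measure is then expressed through an un-normalized one of the form $\prod_i g(y_i)$, which leads to

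$$
\begin{aligned}
P_{{\rm e}|0}(\mathcal C')\le{}&\Big(\sum_y g(y)p(y|0)\Big)^{N(1-\rho)}\\
&\cdot\Bigg\{\sum_{l\in\mathcal U}A_l\Big(\sum_y g(y)^{1-\frac1\rho}p(y|0)\Big)^{N-l}\Big(\sum_y g(y)^{1-\frac1\rho}p(y|0)^{1-\lambda}p(y|1)^{\lambda}\Big)^{l}\Bigg\}^{\rho}.
\end{aligned}
$$

One next selects $\lambda=\frac1{1+\rho}$ and $g=(m/a_0)^\rho$, evaluates the three single-letter sums, and relates them to each other. A final renormalization separates the SFB from the binomial factor.

## 3 Direct Derivation of the Upper Bounds

### 3.1 Upper Bound on the Block Error Probability

**Theorem 1 (Modified Shulman and Feder Bound [15, Theorem 1]).** Let a binary linear block code $\mathcal C$ of length $N$ and rate $R$ be transmitted over an MBIOS channel and ML decoded. For every $\mathcal U\subseteq\{1,\dots,N\}$, the subcodes in (2) satisfy

$$P_{\rm e}\le P_{{\rm e}|0}(\mathcal C')+P_{{\rm e}|0}(\mathcal C''),\tag{3}$$

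and for every $0\le\rho\le1$,

$$P_{{\rm e}|0}(\mathcal C')\le \mathrm{SFB}(\rho)\cdot\Bigg[\sum_{l\in\mathcal U}\binom Nl q^l(1-q)^{N-l}\Bigg]^{\rho},\tag{4}$$

where

$$\mathrm{SFB}(\rho)\triangleq\alpha(\mathcal C')^\rho\,2^{-N(E_0(\rho)-\rho R)},\qquad q\triangleq\frac{A(\rho)}{A(\rho)+B(\rho)}.$$

*Proof.* Negating the entries of $\mathbf y$ on the support of a codeword $\mathbf c$ turns $p_N(\cdot|\mathbf x)$ into $p_N(\cdot|\mathbf x\oplus\mathbf c)$, and adding $\mathbf c$ permutes $\mathcal C$. We may therefore assume that $\mathbf 0$ is sent. A codeword which is preferred to $\mathbf 0$ lies in $\mathcal C'$ or in $\mathcal C''$, and this gives (3).

To prove (4), normalize the summands of $B(\rho)$ and $A(\rho)$ into a joint distribution of a bit $x$ and an output $y$. This distribution and its output marginal are

$$\pi(x,y)\triangleq\frac{a_0\,a_x\,m^{\rho-1}}{A(\rho)+B(\rho)},\qquad \pi(y)=\frac{2a_0\,m^{\rho}}{A(\rho)+B(\rho)}.\tag{5}$$

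By (1), the bit equals 1 with probability $q$. Since $y\mapsto-y$ exchanges $a_0$ and $a_1$, the denominator is $\sum_y2a_0m^\rho=\sum_y(a_0+a_1)m^\rho=2^{1-E_0(\rho)}$. In the product $\pi(y)^{1-\rho}\pi(0,y)^\rho$ the powers of $m$ cancel, and the powers of $a_0$ combine to $a_0^{1+\rho}=p(y|0)$. Hence

$$p(y|0)=\kappa\;\pi(y)^{1-\rho}\,\pi(0,y)^{\rho},\qquad \kappa\triangleq2^{\rho-E_0(\rho)}.\tag{6}$$

Let $\pi_N$ be the $N$-fold product of $\pi$. For any function $f$ of $\mathbf y$ with values in $[0,1]$, we have $f\le f^\rho$, so (6) and Hölder's inequality give

$$\sum_{\mathbf y}f(\mathbf y)\,p_N(\mathbf y|\mathbf 0)\le\kappa^N\sum_{\mathbf y}\pi_N(\mathbf y)^{1-\rho}\big[f(\mathbf y)\,\pi_N(\mathbf 0,\mathbf y)\big]^{\rho}\le\kappa^N\Bigg[\sum_{\mathbf y}f(\mathbf y)\,\pi_N(\mathbf 0,\mathbf y)\Bigg]^{\rho}.\tag{7}$$

Take $f(\mathbf y)$ to be the probability that the decoder of $\mathcal C'$ errs when it receives $\mathbf y$. If $f(\mathbf y)>0$, then $p_N(\mathbf y|\mathbf c)\ge p_N(\mathbf y|\mathbf 0)$ for some $\mathbf c\in\mathcal S$. By (5), $\pi_N(\mathbf x,\mathbf y)$ is $p_N(\mathbf y|\mathbf x)^{1/(1+\rho)}$ times a non-negative factor independent of $\mathbf x$, so also $\pi_N(\mathbf c,\mathbf y)\ge\pi_N(\mathbf 0,\mathbf y)$. Thus (7) yields

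$$P_{{\rm e}|0}(\mathcal C')\le\kappa^N\Bigg[\sum_{\mathbf c\in\mathcal S}\sum_{\mathbf y}\pi_N(\mathbf c,\mathbf y)\Bigg]^{\rho}=\kappa^N\Bigg[\sum_{l\in\mathcal U}A_l\,q^l(1-q)^{N-l}\Bigg]^{\rho}.\tag{8}$$

Substituting $A_l\le\alpha(\mathcal C')\,2^{-N(1-R)}\binom Nl$ gives (4). □

*Discussion:* Like the proof in [15], this proof contains one convexity inequality. The saving comes from applying it to the error event itself, before the code enters. In Section 2.2, the error event is first replaced by a power of a sum of powers of likelihood ratios. The remaining work goes into making that expression computable and bringing it to the form (4).

Here the code enters only after (7), through the fact that a sum of non-negative terms is at least as large as one of them. There is no parameter $\lambda$ and no function $g$ to select, since (5) is read off the statement. No renormalization is needed to find the binomial law, since it is the law of the weight of $\mathbf x$ under $\pi_N$. The proof never divides by $\rho$ or by $p(y|0)$, so the case $\rho=0$ and channels such as the erasure channel need no separate treatment.

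For $\mathcal U=\{1,\dots,N\}$, the bracket in (8) is the probability of undetected error of $\mathcal C$ on a binary symmetric channel with crossover probability $q$. For the same $\mathcal U$, bounding the bracket in (4) by 1 and optimizing $\rho$ gives the SFB. By the concavity of $t^\rho$, (8) and hence (4) also hold on average over an ensemble with fixed $N$, $R$ and $\mathcal U$, with $\{A_l\}$ taken as the average spectrum.

### 3.2 Upper Bounds on the Bit Error Probability

Let $K\ge1$, fix a linear encoder, and let $w(\mathbf c)$ be the weight of the information word of $\mathbf c$. Let $A'_l$ be the sum of $w(\mathbf c)/K$ over the codewords of weight $l$. The bit error probabilities $P_{\rm b}$ and $P_{{\rm b}|0}(\cdot)$ are the expected fractions of wrong information bits for the decoders of Section 2.1.

The analysis of these quantities in [15] starts from a lemma of Divsalar [4] and then repeats the DS2 derivation. Here it is enough to change the function $f$.

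**Theorem 2 (Simplified DS2 Bound [15, Theorem 4]).** In the setting of Theorem 1, with a linear encoder, $P_{\rm b}\le P_{{\rm b}|0}(\mathcal C')+P_{{\rm b}|0}(\mathcal C'')$ and

$$P_{{\rm b}|0}(\mathcal C')\le2^{-N(E_0(\rho)-\rho)}\Bigg[\sum_{l\in\mathcal U}A'_l\,q^l(1-q)^{N-l}\Bigg]^{\rho},\qquad0\le\rho\le1.\tag{9}$$

*Proof.* Since the encoder is linear, the symmetry used for (3) again allows us to assume that $\mathbf 0$ is sent. A non-zero word chosen by the decoder of $\mathcal C$ is also chosen by the decoder of the subcode which contains it. This proves the first claim.

Let $\hat{\mathbf c}$ be the decision of the decoder of $\mathcal C'$, and let $f(\mathbf y)$ be the mean of $w(\hat{\mathbf c})/K$ given $\mathbf y$. Every possible decision satisfies $\pi_N(\hat{\mathbf c},\mathbf y)\ge\pi_N(\mathbf 0,\mathbf y)$, and $w(\mathbf 0)=0$. Hence

$$f(\mathbf y)\,\pi_N(\mathbf 0,\mathbf y)\le\sum_{\mathbf c\in\mathcal S}\frac{w(\mathbf c)}{K}\,\pi_N(\mathbf c,\mathbf y).$$

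Summing over $\mathbf y$ and applying (7) gives (9). □

*Discussion:* In the notation of [15, Eq. (52)], the bracket in (9) equals $2^{-N(1-R)}\bar\alpha_\rho(\mathcal C')$, so (9) is exactly [15, Eq. (51)]. Define $\alpha_{\rm b}(\mathcal C')$ as in (2), with $A'_l$ in place of $A_l$. Then (9) gives (4) for $P_{{\rm b}|0}(\mathcal C')$ with $\alpha_{\rm b}$ in place of $\alpha$, which is [15, Theorem 3]. Taking $\mathcal U=\{1,\dots,N\}$, bounding the binomial sum by 1 and optimizing $\rho$ gives [15, Theorem 2].

## 4 Applications

The results of this section are by-products and are not needed for Theorems 1 and 2. They rest on the fact that the right-hand side of (7) still contains the exact error event, which the derivation in Section 2.2 gives up in its first step.

### 4.1 Comparison with a Second Channel

Define

$$v(y|x)\triangleq\frac{a_x^2\,m^{\rho-1}}{B(\rho)}.$$

By (1) and the symmetry of $p$, this is an MBIOS channel. Its Bhattacharyya constant is

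$$\gamma\triangleq\sum_y\sqrt{v(y|0)\,v(y|1)}=\frac{A(\rho)}{B(\rho)}=\frac q{1-q}.$$

The channel $v$ belongs to the family of reference channels in [3, Eq. (44)], and the next theorem is a case of the comparison principle described there.

**Theorem 3 (Channel Comparison).** In the setting of Theorem 1, let $P^{v}_{{\rm e}|0}(\mathcal C')$ be the conditional ML decoding error probability of $\mathcal C'$ over $v$. Then

$$P_{{\rm e}|0}(\mathcal C')\le2^{-N(E_0(\rho)-\rho)}\Big[(1-q)^N\,P^{v}_{{\rm e}|0}(\mathcal C')\Big]^{\rho}.\tag{10}$$

The same inequality holds for the conditional bit error probabilities.

*Proof.* The likelihood $v_N(\mathbf y|\mathbf x)$ is $p_N(\mathbf y|\mathbf x)^{2/(1+\rho)}$ times a positive factor independent of $\mathbf x$. The two channels therefore have the same ML decoder, and hence the same functions $f$. Substitute $\pi_N(\mathbf 0,\mathbf y)=(1-q)^Nv_N(\mathbf y|\mathbf 0)$ into (7). □

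Inserting the union-Bhattacharyya bound $\sum_{l\in\mathcal U}A_l\gamma^l$ into (10) returns (8). Any better estimate for the channel $v$ therefore gives a refinement of the MSFB.

### 4.2 Two Refinements

**Corollary 1.** In the settings of Theorems 1 and 2, with ties broken uniformly at random, the right-hand sides of (4), (8) and (9) can be multiplied by either one of the following factors:

(a) $2^{-\rho}$, for every MBIOS channel;

(b) $\big[(1-r)\sqrt{\min\mathcal U}\,\big]^{-\rho}$, if $\mathcal U$ is non-empty and the channel is binary symmetric with crossover probability $0<\varepsilon<\frac12$, where $r\triangleq\big(\frac{\varepsilon}{1-\varepsilon}\big)^{2/(1+\rho)}$.

*Proof.* Let $P_2(l)$ be the probability that a given codeword $\mathbf c$ of weight $l$ is preferred to $\mathbf 0$ when $\mathbf 0$ is sent over $v$. By the union bound, the conditional block and bit error probabilities of $\mathcal C'$ over $v$ are at most $\sum_{l\in\mathcal U}A_lP_2(l)$ and $\sum_{l\in\mathcal U}A'_lP_2(l)$, respectively. Since $(1-q)^N\gamma^l=q^l(1-q)^{N-l}$, Theorem 3 gives the factor $\theta^\rho$ whenever $P_2(l)\le\theta\gamma^l$ for all $l\in\mathcal U$.

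For (a), the two conditional error probabilities of the code $\{\mathbf 0,\mathbf c\}$ are equal by symmetry. Hence

$$P_2(l)=\frac12\sum_{\mathbf y}\min\{v_N(\mathbf y|\mathbf 0),v_N(\mathbf y|\mathbf c)\}\le\frac12\sum_{\mathbf y}\sqrt{v_N(\mathbf y|\mathbf 0)\,v_N(\mathbf y|\mathbf c)}=\frac{\gamma^l}{2}.$$

For (b), $m$ does not depend on $y$. So $v$ is binary symmetric with a crossover probability $\delta$ satisfying $\frac\delta{1-\delta}=r<1$, and $\gamma=2\sqrt{\delta(1-\delta)}$. The standard estimate $\binom lj\le2^l/\sqrt l$ gives

$$P_2(l)\le\sum_{j\ge l/2}\binom lj\delta^j(1-\delta)^{l-j}\le\frac{\gamma^l}{\sqrt l}\sum_{j\ge l/2}r^{\,j-l/2}\le\frac{\gamma^l}{(1-r)\sqrt l}.\qquad\square$$

For fixed $\varepsilon$ and $\rho$, the factor in (b) is of order $N^{-\rho/2}$ when $\min\mathcal U$ grows linearly with $N$. Neither factor changes the error exponent, and we do not claim that they are optimal. Sub-exponential refinements for fully random codes are studied in [1].

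## 5 Conclusions

The MSFB for binary linear block codes over MBIOS channels follows from the identity (6), Hölder's inequality and the definition of ML decoding. The bounds of [15] on the bit error probability follow from the same inequality (7) with a different function $f$. The proof also exhibits these bounds as consequences of the union-Bhattacharyya bound for a second channel, which allows them to be refined by standard pairwise estimates.
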